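# Global games with Poisson observations: How far can an equilibrium be from a threshold policy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global games with Poisson observations are known to admit equilibria in threshold policies. We study which other pure equilibria they can have. There are $N$ agents with linear payoffs and sensing rate $\lambda$, and the prior may be any distribution that gives positive mass to states where activation is dominated. We show that a policy occurs in equilibrium for some prior exactly when Descartes' rule of signs is attained by an explicit power series. Let $L=\lambda(N-1)$. Non-monotone equilibria exist for some prior if and only if $L>3.3509\ldots$. As $L\to\infty$, the largest number of times an equilibrium policy can change action, over all priors, is at least $(2/\pi-o(1))\sqrt{L\log L}$ and at most $O(\sqrt L\log^8L)$. For equilibria with a payoff margin $\varepsilon$ in every state, where $\varepsilon\to0$ and $\varepsilon\ge L^{-1/2}$, it is asymptotic to $(2/\pi)\sqrt{2L\log(1/\varepsilon)}$.

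## I. Introduction

Global games describe agents who benefit from acting together but observe the state of the world only through private noise [1], [2]. Their analysis usually centers on threshold policies. Motivated by quorum sensing, in which cells count molecules, Vasconcelos [3] introduced a global game with Poisson signals. For binary and uniform priors, that work shows that best responses to threshold policies are threshold policies, and gives conditions for a threshold equilibrium to exist. Vasconcelos and Touri [4] obtained corresponding results for Gamma priors and power-law costs.

A stronger explanation of threshold behavior would show that every equilibrium is a threshold policy, or close to one, whatever the prior. The general theory of monotone Bayesian games [5], [6] provides monotone equilibria, including a greatest and a least one, but does not describe those in between. Congestion [7] and information sharing [8] are known to upset the usual threshold structure, but the model of [3] has neither. The recent work [9] compares equilibrium sets across discrete information structures, which is a different question. To our knowledge, the non-threshold equilibria of the Poisson game have not been characterized.

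We measure the distance from a threshold policy by the number of *switches*, that is, changes of action as the count increases. We consider pure strategies and priors that give positive mass to states where activation is dominated. Theorem 1 identifies all equilibrium policies, and Theorem 2 gives the exact range of $L=\lambda(N-1)$ in which the threshold structure holds for every prior. Theorems 3 and 4 show that the worst prior for a given $L$ produces $\sqrt L$ switches, up to logarithmic factors. Under a margin condition, Theorem 3 gives the exact asymptotics.

The proofs draw on several classical ideas. The characterization and the construction use Chebyshev systems and their extremal two-valued functions [10], followed by first-order sigma-delta rounding [11]. The general upper bound starts from the Sturm–Hurwitz principle that a spectral gap forces oscillation [12]. We describe a two-valued signal through a phase function, as in Logan's click modulation [13]. We also use Pólya's finite-difference method [14] and Caffarelli's argument for measuring a free boundary [15]. The new step is to show that integer counts and a linear cost force strictly more oscillation than the Sturm–Hurwitz rate.

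## II. System Model

We use the game of [3]. There are $N\ge2$ agents and a state $\Theta>0$. Given $\Theta$, the signals $Y_1,\dots,Y_N$ are independent and Poisson with mean $\lambda\Theta$. Agent $i$ uses a policy $\gamma_i:\mathbb Z_+\to\{0,1\}$, takes the action $a_i=\gamma_i(Y_i)$, and receives
$$a_i\Big(\sum_{j\ne i}a_j-\Theta\Big).$$
Write $L=\lambda(N-1)$ and $p_k(x)=e^{-x}x^k/k!$. We describe the prior through the law of $\lambda\Theta$.

**Definition 1 (Prior).** A prior is a Borel measure $\mu$ on $(0,\infty)$ such that $\int p_k\,d\mu<\infty$ for all $k$ and $\mu((L,\infty))>0$.

The last condition says that $\Theta>N-1$ is possible. It is assumed in the existence theorem for binary states in [3], and it holds for the uniform and Gamma priors.

For $\gamma:\mathbb Z_+\to[0,1]$, define
$$P_\gamma(x)=\sum_k\gamma(k)p_k(x),\qquad G_\gamma(x)=P_\gamma(x)-\frac xL=\sum_k\Big(\gamma(k)-\frac kL\Big)p_k(x).\tag{1}$$
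If all opponents use $\gamma$, activating when $\lambda\Theta=x$ has expected payoff $(N-1)G_\gamma(x)$. For a general profile, the expected payoff of activating after $Y_i=k$ is a positive multiple of
$$V_i(k)=\int\Big(\frac1{N-1}\sum_{j\ne i}P_{\gamma_j}(x)-\frac xL\Big)p_k(x)\,d\mu(x).$$

**Definition 2 (Equilibrium).** A profile is a Bayesian Nash equilibrium (BNE) if $V_i(k)\ge0$ whenever $\gamma_i(k)=1$, and $V_i(k)\le0$ whenever $\gamma_i(k)=0$. It is strict if all these inequalities are strict. An *equilibrium policy* is a policy used in some BNE.

**Definition 3 (Switches and margin).** A switch of $\gamma$ is an integer $k$ with $\gamma(k)\ne\gamma(k+1)$. An equilibrium policy has *margin* $\varepsilon\in[0,1]$ if $|G_\gamma|\ge\varepsilon$ on the support of the prior. Let $R(L,\varepsilon)$ be the largest number of switches of an equilibrium policy with margin $\varepsilon$, over all priors. Let $R(L)=R(L,0)$.

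Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Equilibria beyond threshold strategies

### A. Characterization of equilibrium policies

We first reduce the problem to symmetric profiles.

**Proposition 1.** In a BNE, each $\gamma_i$ has finite support, and $(\gamma_i,\dots,\gamma_i)$ is also a BNE.

*Proof.* We have $V_i(k)\le L^kW(k)/k!$, where
$$W(k)=\int(1-x/L)(x/L)^ke^{-x}\,d\mu(x).\tag{2}$$
The integrand is nonincreasing in $k$ and tends to $-\infty$ for $x>L$. Hence $W(k)\downarrow-\infty$, and the supports are finite.

The equilibrium inequalities give
$$0\le\sum_k(\gamma_i(k)-\gamma_j(k))(V_i(k)-V_j(k))=-\frac1{N-1}\int(P_{\gamma_i}-P_{\gamma_j})^2\,d\mu.$$
So all the $P_{\gamma_j}$ agree $\mu$-almost everywhere, and $V_i(k)=\int G_{\gamma_i}p_k\,d\mu$. ∎

From now on we write $V(k)=\int G_\gamma p_k\,d\mu$. A finitely supported policy with one switch is a threshold policy $\mathbf 1(k\le\tau)$, and one with no switch never activates.

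We use two forms of Descartes' rule of signs [16, Part V], with zeros counted with multiplicity.

- **(D1)** A nonzero real entire power series has at most as many positive zeros as its coefficients have sign changes.
- **(D2)** If $a_0<\dots<a_s$, a nonzero sum $\sum_{i=0}^sb_ie^{a_it}$ has at most as many real zeros as $(b_i)$ has sign changes.

Solving $s$ homogeneous linear equations and applying (D2) gives a third fact.

- **(D3)** Given $s+1$ exponents and $s$ distinct points, some such sum changes sign at these points and has no other zero. Its coefficients strictly alternate in sign.

Let $\gamma$ have finite support and $r$ switches. The coefficient $\gamma(k)-k/L$ is positive exactly when $\gamma(k)=1$ and $k<L$. By (D1),
$$G_\gamma\text{ has at most }\min\{r,\lceil L\rceil\}\text{ positive zeros}.\tag{3}$$

**Theorem 1.** A finitely supported policy $\gamma$ with $r$ switches is an equilibrium policy for some prior if and only if $G_\gamma$ changes sign $r$ times on $(0,\infty)$. More precisely:

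(a) If $\gamma$ is an equilibrium policy for $\mu$, then $G_\gamma$ takes strictly alternating signs at $r+1$ points of the support of $\mu$.

(b) Suppose $G_\gamma$ takes strictly alternating signs at $0<x_0<\dots<x_r$, with $x_r>L$. Then $(\gamma,\dots,\gamma)$ is a strict BNE for a probability prior with exactly these atoms, and for every probability prior in a weak neighborhood of it.

*Proof.* Since $G_\gamma<0$ on $(L,\infty)$, the equivalence follows from (a), (b) and (3).

(a) The points of the support at which $G_\gamma\ne0$ form $s+1$ consecutive blocks of alternating sign, the last one negative. Separate the blocks by zeros $y_1<\dots<y_s\le L$ of $G_\gamma$.

Suppose $s<r$. Choose $k_0<\dots<k_s$ along which $\gamma$ alternates, with $\gamma(k_s)=1$. By (D3) in the variable $\log x$, there is a function $Q=\sum_jb_jp_{k_j}$ with the sign of $-\prod_j(x-y_j)$. Its coefficients alternate and $b_s<0$, so $b_jV(k_j)\le0$ for all $j$. However, $QG_\gamma$ is nonnegative on the support and positive on $(L,\infty)$. This gives the contradiction
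$$0\ge\sum_jb_jV(k_j)=\int QG_\gamma\,d\mu>0.$$

(b) By (D3), choose $S(t)=\sum_{i=0}^rb_ix_i^t$, with $b_r<0$, that changes sign exactly at the points $k+\frac12$ where $k$ is a switch. Each $b_i$ has the sign of $G_\gamma(x_i)$. Give $x_i$ a mass proportional to $b_ie^{x_i}/G_\gamma(x_i)$. Then $V(k)$ is a positive multiple of $S(k)$, so the profile is a strict BNE.

Fix $K$ beyond the support of $\gamma$ with $W(K)<0$. This inequality and the strict inequalities for $V(0),\dots,V(K-1)$ involve finitely many bounded continuous integrands. They therefore persist in a weak neighborhood. Since $W$ is nonincreasing, they imply all the equilibrium inequalities. ∎

**Remark 1.** By (a), a prior with $m$ atoms allows at most $m-1$ switches. In particular, a binary prior allows no non-monotone equilibrium. By (b), every equilibrium policy is also a strict equilibrium for a prior with a smooth positive density.

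### B. When all equilibria are threshold policies

Define
$$L^\star=\min_{x>0}\frac{x}{1-(1+x)e^{-x}}=3.3509\ldots$$
The same constant is the threshold for the 3-core of a random graph [17].

**Theorem 2.** We have $R(L)\le1$ if and only if $L\le L^\star$.

*Proof.* Let $L>L^\star$ and $\gamma=\mathbf 1(2\le k\le M)$, with $M$ large. Then $G_\gamma$ is negative near $0$, positive at the minimizer above, and negative beyond $L$. Theorem 1 gives $R(L)\ge2$.

Conversely, let $\gamma$ be an equilibrium policy with $r\ge2$ switches. By Theorem 1, each of $G_\gamma$ and $G_\gamma'$ is positive somewhere.

Suppose $\gamma(0)=0$. The coefficient of index $0$ in (1) vanishes, so a switch at $0$ would leave at most $r-1$ sign changes. Hence $\gamma(1)=0$ and $P_\gamma(x)\le1-(1+x)e^{-x}$. Since $G_\gamma$ is positive somewhere, $L>L^\star$.

Suppose $\gamma(0)=1$. By unimodality of $p_k$ in $k$,
$$P_\gamma'=-p_0+\sum_{k\ge1}\gamma(k)(p_{k-1}-p_k)\le\max_kp_k-p_0\le2e^{-2}.$$
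The last step uses $p_1-p_0\le e^{-2}$, and $p_k(x)\le p_k(k)\le p_2(2)$ for $k\ge2$. Since $G_\gamma'$ is positive somewhere, $L>e^2/2>L^\star$. ∎

### C. Numerical example

Let $N=11$ and $\lambda=1$. Let $\Theta$ take the values $0.1,\ 1,\ 12$ with probabilities $0.9,\ 0.01,\ 0.09$. For $\gamma=\mathbf 1(k=2)$,
$$10^4\,k!\,V(k)\approx-44.59\cdot10^{-k}+3.088-0.006633\cdot12^k.$$
The values at $k=0,1,2,3$ are approximately $-41.5,\ -1.45,\ 1.69,\ -8.42$, and all later values are negative. Activating on exactly two molecules is thus a strict BNE.

## IV. The number of switches

### A. Equilibria with many switches

The next lemma converts an oscillating randomized rule into a pure policy with no surplus switches.

**Lemma 1.** Let $0<x_0<\dots<x_s$ and $\sigma_i=(-1)^{s-i+1}$. Suppose $\gamma_0:\mathbb Z_+\to[0,1]$ satisfies $\sigma_iG_{\gamma_0}(x_i)\ge\eta$ for all $i$. Then some finitely supported policy $\gamma$ with at most $s$ switches satisfies
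$$\sigma_iG_\gamma(x_i)\ge\eta-2x_0^{-1/2}\quad\text{for all }i.$$

*Proof.* Consider $\sum_i\alpha_i\sigma_iG_\gamma(x_i)$, to be maximized over $\gamma\in[0,1]^{\mathbb Z_+}$ and minimized over probability vectors $\alpha$. It is continuous and affine in each variable, and both sets are compact and convex. So it has a saddle point $(\gamma^\star,\alpha)$, and $\sigma_iG_{\gamma^\star}(x_i)\ge\eta$ for all $i$. Put
$$S(k)=\sum_i\alpha_i\sigma_ie^{-x_i}x_i^k.$$
Optimality forces $\gamma^\star=1$ where $S>0$, and $\gamma^\star=0$ where $S<0$.

Let $M_k=\sum_{j\le k}\gamma^\star(j)$, with $M_{-1}=0$, and set $\gamma(k)=\lfloor M_k\rfloor-\lfloor M_{k-1}\rfloor$. This is a pure policy that agrees with $\gamma^\star$ wherever the latter is $0$ or $1$. Summation by parts and unimodality give
$$|P_{\gamma^\star}(x)-P_\gamma(x)|=\Big|\sum_k(M_k-\lfloor M_k\rfloor)(p_k(x)-p_{k+1}(x))\Big|\le\max_kp_k(x)\le x^{-1/2}.$$

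Let $m+1$ be the number of nonzero $\alpha_i$. If $\gamma$ had more than $m$ switches, $S$ would weakly alternate in sign at some $k_0<\dots<k_{m+1}$. By (D3), there are strictly alternating $b_j$ with $\sum_jb_jx_i^{k_j}=0$ whenever $\alpha_i\ne0$. Then $\sum_jb_jS(k_j)=0$, so every $S(k_j)$ vanishes. This contradicts (D2). Thus $\gamma$ has at most $m\le s$ switches.

If $\gamma$ is eventually $0$, we are done. If it is eventually $1$, then $\alpha_s=0$ because $\sigma_s=-1$, and so $m\le s-1$. Truncating $\gamma$ far enough out adds one switch and an arbitrarily small error. ∎

**Theorem 3.** Let $L\to\infty$ and $\varepsilon=\varepsilon(L)\to0$, with $\varepsilon\ge L^{-1/2}$. Then
$$R(L,\varepsilon)=\Big(\frac2\pi+o(1)\Big)\sqrt{2L\log(1/\varepsilon)}.$$
The upper bound remains valid if $\varepsilon\ge L^{-1/2}$ is weakened to $\log(1/\varepsilon)=o(L)$.

*Proof.* Fix $\delta\in(0,1/4)$.

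*Lower bound.* Let $\kappa^2=8(1-\delta)\log(1/\varepsilon)$. Define
$$\gamma_0(k)=\frac kL+\delta\cos(\kappa\sqrt k)\quad\text{for }\delta L\le k\le(1-\delta)L,$$
and $\gamma_0(k)=0$ otherwise. If $Y$ is Poisson with mean $x$, then
$$\sqrt Y=\sqrt x+\frac{Y-x}{2\sqrt x}-\frac{(\sqrt Y-\sqrt x)^2}{2\sqrt x},\qquad\mathbf E(\sqrt Y-\sqrt x)^2\le1.$$
Expanding the Poisson characteristic function therefore gives
$$\mathbf Ee^{i\kappa\sqrt Y}=e^{i\kappa\sqrt x-\kappa^2/8}+O(\kappa^3x^{-1/2}).$$
For $x\in[2\delta L,(1-2\delta)L]$, the truncation in $\gamma_0$ contributes an error exponentially small in $L$. Also $\kappa^3L^{-1/2}\le\kappa^3\varepsilon=o(\varepsilon^{1-\delta})$. Uniformly on this interval,
$$G_{\gamma_0}(x)=\delta\varepsilon^{1-\delta}\big(\cos(\kappa\sqrt x)+o(1)\big).$$

Let $x_0<\dots<x_s$ be the points of the interval where $\kappa\sqrt x/\pi$ is an integer, omitting the last one if that integer is even. For large $L$, Lemma 1 gives a policy $\gamma$ with at most $s$ switches and $\sigma_iG_\gamma(x_i)\ge\varepsilon$. By (3), it has exactly $s$ switches.

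Replace $x_s$ by $2L$, where $G_\gamma\le-1$, and apply Theorem 1(b). We obtain
$$R(L,\varepsilon)\ge s\ge\frac\kappa\pi\big(\sqrt{1-2\delta}-\sqrt{2\delta}\big)\sqrt L-3.$$

*Upper bound.* Let $\gamma$ be an equilibrium policy with margin $\varepsilon$ and $r$ switches. For $a\in(-\varepsilon,\varepsilon)$, Theorem 1(a) shows that
$$H_a(w)=\frac{L\,(G_\gamma(w^2)-a)}{(w+2i\sqrt L)^2}$$
has $2r$ distinct real zeros $w_j$, with $|w_j|\le\sqrt{(1+\varepsilon)L}$.

Put $h=\sqrt{\log(1/\varepsilon)/2}=o(\sqrt L)$. Since $|P_\gamma(w^2)|\le e^{2(\operatorname{Im}w)^2}$, we have $|H_a|\le3/\varepsilon$ on the strip $|\operatorname{Im}w|\le h$. Dividing by the Blaschke factors $\tanh(\pi(w-w_j)/4h)$ of the strip and applying the maximum principle gives, for real $v$,
$$\log|H_a(v)|\le\log\frac3\varepsilon-\sum_{j=1}^{2r}\log\coth\frac{\pi|v-w_j|}{4h}.$$
Each term of the sum has integral $\pi h$ over $\mathbb R$, and $(1-o(1))\pi h$ over $|v|\le(1+\delta)\sqrt L$. For each such $v$, the average of the left side over $a$ is at least $\log\varepsilon-C$. Integrating in $v$ and averaging over $a$ yields
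$$(1-o(1))\,2r\pi h\le2(1+\delta)\sqrt L\,\big(2\log(1/\varepsilon)+C\big).$$
Letting $\delta\downarrow0$ in both bounds completes the proof. ∎

### B. A bound for all pure equilibria

Without a margin, the smoothing effect of the Poisson channel no longer gives a bound of order $\sqrt L$. For example, take $\gamma_0(k)=k/L+\frac14\cos\omega k$ on $[L/4,3L/4]$, and zero elsewhere. On $[L/3,2L/3]$,
$$G_{\gamma_0}(x)=\tfrac14e^{-x(1-\cos\omega)}\cos(x\sin\omega)+O(e^{-cL}).$$
For small fixed $\omega$, this has order $L$ sign changes. We must therefore use the fact that a pure policy takes two values and switches at integers.

For the rest of the paper, $L$ is sufficiently large, and
$$\Lambda=\log L,\qquad A=\Lambda^4.$$
For a policy $\gamma$, put $\nu_k=\gamma(k+1)-\gamma(k)$ and
$$f(z)=e^zG_\gamma'(z)=\sum_k\Big(\nu_k-\frac1L\Big)\frac{z^k}{k!}.$$
Note that $|f(z)|\le2e^{|z|}$. We say that $\gamma$ has a *gap* $\omega\in(0,\pi]$ at $\rho>0$ if
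$$|f(\rho e^{i\xi})|\le2e^{\rho-A}\quad\text{for }|\xi|\le\omega.\tag{4}$$
This means that the Fourier transform of $(\nu_k-1/L)p_k(\rho)$ nearly vanishes on $[-\omega,\omega]$.

The first lemma below produces gaps from the zeros of $G_\gamma$. The second shows that a wide gap forces switches at a density strictly above $\omega/\pi$.

**Lemma 2.** Let $\gamma$ be an equilibrium policy with $r\ge2$ switches. There is a measurable $\omega:(0,4L]\to[0,\pi]$ such that $\gamma$ has a gap $\omega(\rho)$ at $\rho$ whenever $\omega(\rho)>0$, and
$$\int_0^{4L}\omega(\rho)\,d\rho\ge\pi r-C\Lambda^3\sqrt L.$$

*Proof.* See Appendix A. ∎

**Lemma 3.** Suppose a policy has a gap $\omega\ge\Lambda^6/\sqrt\rho$ at some $\rho\le4L$. Then $[\rho-\sqrt\rho,\rho+\sqrt\rho]$ contains at least $(1+c\Lambda^{-2})\,2\omega\sqrt\rho/\pi$ of its switches.

*Proof.* See Appendix B. ∎

**Theorem 4.** As $L\to\infty$,
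$$\Big(\frac2\pi-o(1)\Big)\sqrt{L\log L}\le R(L)\le C\sqrt L\log^8L.$$

*Proof.* The lower bound is Theorem 3 with $\varepsilon=L^{-1/2}$.

For the upper bound, let $\gamma$ be an equilibrium policy with $r\ge2$ switches. Let $n(\rho)$ count its switches in $[\rho-\sqrt\rho,\rho+\sqrt\rho]$. For every $k\ge0$, the set $\{t\ge0:|t^2-k|\le t\}$ is an interval of length $1$. Substituting $\rho=t^2$ gives
$$r=\int_0^\infty\frac{n(\rho)}{2\sqrt\rho}\,d\rho.$$
Take $\omega$ from Lemma 2. The set where $\omega(\rho)<\Lambda^6/\sqrt\rho$ contributes at most $4\Lambda^6\sqrt L$ to $\int\omega$. Applying Lemma 3 on its complement gives
$$r\ge(1+c\Lambda^{-2})\big(r-C\Lambda^6\sqrt L\big).$$
Hence $r\le C\Lambda^8\sqrt L$. ∎

## V. Conclusions and Future Work

The threshold structure found in [3] extends to every pure equilibrium and every prior in Definition 1 exactly when $\lambda(N-1)\le L^\star$, counting the policy that never activates as a threshold policy. In large populations, a suitably chosen prior supports strict equilibria with order $\sqrt{L\log L}$ switches. No prior improves on this by more than a power of $\log L$.

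We have not determined the correct power of the logarithm when no margin is imposed. Our construction also chooses the prior separately for each $L$. It remains to find the possible growth rates for one fixed prior, and to treat benefits that are nonlinear in the number of active agents.

## Appendix A. Proof of Lemma 2

By Theorem 1 and Rolle's theorem, $f$ has $r-1$ distinct zeros in $(0,L)$. Their square roots, with both signs, give $m=2(r-1)$ points $w_j\in(-\sqrt L,\sqrt L)$. By (3), $r-1\le L$.

We use the solution of the obstacle problem for point masses [18], [19]: there is a unique compactly supported $u\ge0$ on $\mathbb C$ such that $u+\sum_j\log|w-w_j|$ is $C^1$ and
$$\Delta u=4\cdot\mathbf 1_\Omega-2\pi\sum_j\delta_{w_j},\qquad\Omega=\{u>0\}.$$
Integrating shows that $\Omega$ has area $\pi(r-1)$. By uniqueness, $u$ is symmetric in both axes. Write $w=x+iy$.

**Step 1: Location of $\Omega$.** Let $u_j$ be the radial solution with all $m$ masses placed at $w_j$. Its support is a disc of radius $\sqrt{r-1}$. The function $u-\frac1m\sum_ju_j$ is subharmonic in $\Omega$ and nonpositive on $\partial\Omega$, hence nonpositive in $\Omega$. Therefore $\Omega\subset\{|w|\le2\sqrt L\}$.

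**Step 2: A bound for $f$.** The function $\log|f(w^2)/2|-|w|^2+u(w)$ is subharmonic in $\Omega$, because the zeros of $f(w^2)$ cancel the singularities of $u$. It is nonpositive outside $\Omega$. By the maximum principle,
$$|f(w^2)|\le2e^{|w|^2-u(w)}.\tag{5}$$

**Step 3: Angular monotonicity.** The angular derivative $xu_y-yu_x$ is harmonic in the part of $\Omega$ in the open first quadrant. It vanishes on the boundary of that set, except at the points $w_j>0$. Near such a point it equals $-w_jy/|w-w_j|^2+O(1)$, so it is bounded above. The maximum principle shows that it is nonpositive.

Define
$$\omega(\rho)=\sup\{\xi\in[0,\pi]:u(\sqrt\rho\,e^{i\xi/2})\ge A\},$$
with $\sup\emptyset=0$. By monotonicity, symmetry and (5), condition (4) holds whenever $\omega(\rho)>0$. In polar coordinates, the area of $\{u\ge A\}$ equals $\int\omega(\rho)\,d\rho$. It remains to show that $Z=\{0<u<A\}$ has area at most $C\Lambda\sqrt{AL}$.

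**Step 4: The area of $Z$.** The part with $|y|\le4\sqrt A$ has area at most $C\sqrt{AL}$. Call the remaining part $Z'$. Cover it by squares of side $h=2^j\sqrt A$, $j\ge0$, lying in $4h\le|y|\le8h$. There are $O(\Lambda)$ values of $h$, with $O(\sqrt L/h)$ squares for each.

Off the real axis, $u\ge0$ and $|\Delta u|\le4$. If $|\operatorname{Im}w|\ge4h$, Harnack's inequality and the interior gradient estimate give
$$|\nabla u|\le C\big(u(w)/h+h\big)$$
within distance $3h$ of $w$. Thus $|\nabla u|\le t:=C\sqrt A$ on $Z'$. Also, if a square $Q$ of side $h$ meets $Z'$, then $|\nabla u|\le Ch$ on the doubled square $2Q$.

Put $\Phi(s)=\sqrt{t^2+s^2}-t$ and $U=\Phi(u_x)+\Phi(u_y)$. On $2Q$, the function $U$ is continuous, nonnegative, subharmonic in $\Omega$, and zero outside $\Omega$. It is therefore subharmonic on all of $2Q$, where it is at most $Ch$. On $Z'$,
$$\Delta U\ge\frac{|D^2u|^2}{3t}\ge\frac8{3t}.$$
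Test $\Delta U$ against a cutoff supported in $2Q$, equal to $1$ on $Q$, with Laplacian $O(h^{-2})$. This bounds the area of $Z'\cap Q$ by $Cth$. Summing over the squares proves the lemma. ∎

## Appendix B. Proof of Lemma 3

Call a quantity *negligible* if it is $O(e^{-c\Lambda^2})$. It stays negligible after multiplication by any fixed power of $L$. Write $z=x+iy$. We begin with the arithmetic step.

**Lemma 4.** Let $\Lambda^6/(2\sqrt L)\le\omega\le\pi$, and let $D$ be an open disc of radius $\ell=\Lambda^2/\omega$ with real center $x_0$. There is no pair of holomorphic functions $\phi_1,\phi_2$ on $D$, real on the real axis, such that:

1. $\operatorname{Im}\phi_j(z)\ge\omega y/7$ for $y>0$ and $j=1,2$;
2. $\phi_1'-\phi_2'=1/L$;
3. every real point at which $\phi_1$ or $\phi_2$ takes an integer value is an integer.

*Proof.* Suppose such a pair exists. After integer translations, assume that $|x_0|$ and $|\phi_j(x_0)|$ are at most $1/2$. Then $\phi_1(z)=\phi_2(z)+b+z/L$, with $|b|\le2$.

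*Inverse functions.* Write $\phi_j=\sum_ma_m(z-x_0)^m$, so that $a_1\ge\omega/7$. The sine expansion of $\operatorname{Im}\phi_j\ge0$ on semicircles, together with $|\sin m\alpha|\le m\sin\alpha$, gives $|a_m|\ell^{m-1}\le ma_1$. Consequently
$$|\phi_j'-a_1|\le a_1/2\quad\text{for }|z-x_0|\le\ell/12.$$
So $\phi_j$ is injective on this smaller disc, and its image contains the disc of radius $\Lambda^2/168$ about $\phi_j(x_0)$.

The inverse $g_j$ is thus holomorphic on $|t|\le n:=\Lambda^2/200$, with $|g_j|\le\sqrt L$ and $|g_j'|\le14/\omega\le\sqrt L/2$. It is increasing on the real axis and maps integers to integers. Moreover,
$$g_2(t)=g_1\big(t+b+g_2(t)/L\big),\qquad|t|\le1.\tag{6}$$

*Polynomial approximation.* Let $d=\lceil\Lambda/\log\Lambda\rceil$. By Cauchy's estimate, the finite differences of $g_j$ of order $d+1$ on the integers of $[-n/2,n/2]$ have modulus at most
$$\sqrt L\,(d+1)!\,(2/n)^{d+1}\le\sqrt L\,\Lambda^{-d-1}<1.$$
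They are integers, so they vanish. Hence $g_j$ agrees on these integers with an integer-valued polynomial $T_j$ of degree $d_j$, where $1\le d_j\le d$. Its leading coefficient has modulus at least $1/d!$.

Apply Hermite's remainder formula with the integer nodes of modulus at most $m=\lfloor n/4\rfloor$ and the contour $|t|=n$. For $|t|\le5$, it gives
$$|g_j(t)-T_j(t)|\le2\sqrt L\Big(\frac{m+5}{n-m}\Big)^{2m+1},$$
which is negligible. By (6), the polynomial
$$\mathcal E(t)=T_1\big(t+b+T_2(t)/L\big)-T_2(t)$$
is negligible on the unit disc. So are all its coefficients.

*Case 1: $d_1\ge2$.* The inner polynomial has degree $d_2$ and leading coefficient of modulus at least $1/(L\,d!)$. When $d_2=1$, this holds because $T_2$ is increasing. So $\mathcal E$ has degree $d_1d_2>d_2$, and its leading coefficient has modulus at least
$$(d!)^{-1}(L\,d!)^{-d}=e^{-O(\Lambda^2/\log\Lambda)}.$$
This is not negligible.

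*Case 2: $d_1=1$.* Let $q_j=g_j(1)-g_j(0)$, an integer in $[1,\sqrt L/2]$. Then
$$\mathcal E(1)-\mathcal E(0)=q_1-q_2+q_1q_2/L.$$
Since $1/L\le q_1q_2/L\le1/4$, this has modulus at least $1/L$, which is not negligible either. ∎

We now prove Lemma 3. Put
$$y_0=A/\omega\le\sqrt\rho/\Lambda^2,\qquad Q_j=\{|x-\rho|\le j\sqrt\rho,\ 0\le y\le2y_0\}.$$
Since $\omega\le\pi$, we have $\rho\ge\Lambda^{12}/\pi^2$ and $y_0\ge A/\pi$.

We repeatedly use the standard estimate for long rectangles. Consider a rectangle on the real axis of height $y_0$ or $2y_0$, and a point at distance at least $\sqrt\rho$ from both vertical sides. Seen from that point, these sides have harmonic measure at most
$$C(y/y_0)e^{-c\Lambda^2}.\tag{7}$$

**Step 1: A function whose zeros and poles are the switches.** Extend $p_k(\rho)$ by $p_z(\rho)=e^{-\rho}\rho^z/\Gamma(z+1)$. Stirling's formula gives $|p_z(\rho)|\ge c/\sqrt\rho$ on $Q_{10}$. Define
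$$\Psi(z)=\frac1{p_z(\rho)}\sum_k\frac{(\nu_k-1/L)p_k(\rho)}{k-z}-\frac\pi L\cot\pi z.$$
Near $Q_{10}$, this function is meromorphic and real on the real axis. Its only poles are at the switches, and they are simple with residue $-\nu_k$. For $y>0$, the sum equals
$$i\int_0^\infty e^{i\xi z}e^{-\rho}f(\rho e^{-i\xi})\,d\xi.$$
By (4) and $|f(z)|\le2e^{|z|}$, this is $O(e^{-A})$ for $y\ge y_0$. In the same range, $\cot\pi z=-i+O(e^{-A})$. Thus $\Psi=i\pi/L+O(\sqrt\rho\,e^{-A})$ there.

Let $F$ be a real meromorphic solution of $F'/F=\Psi$. Its zeros and poles are exactly the switches. Passing $k$ from left to right in the upper half-plane changes $\arg F$ by $\pi\nu_k$. We can therefore choose the sign of $F$ and the branch so that
$$\arg F(x)=\pi\gamma(\lceil x\rceil)\quad\text{for real noninteger }x.$$
After multiplying $F$ by a positive constant, integration of $\Psi$ gives
$$\log F(z)=i\beta(z)+O(Le^{-A})\quad\text{on }Q_{10}\cap\{y\ge y_0\},\tag{8}$$
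where $\beta(z)=\beta_0+\pi z/L$ and $\beta_0$ is real.

On vertical lines through half-integers, $|\Psi|\le C\sqrt\rho$, so $|\arg F|\le CL$ there. By (8) and the maximum principle, $\beta(x)$ and $\arg F$ are $O(L)$ throughout $Q_9$.

**Step 2: The range of $\beta$.** We claim that
$$1/L\le\beta(x)\le\pi-1/L\quad\text{for }|x-\rho|\le5\sqrt\rho.\tag{9}$$
If the first inequality fails, then $\beta\le-1/L$ on $J=[\rho-8\sqrt\rho,\rho-6\sqrt\rho]$. The harmonic function $\arg F(z)-\beta(x)$ is then at least $1/L$ on the bottom of $J\times[0,2y_0]$, and negligible on the top. By (7), it is at least $1/(3L)$ at the center. This contradicts (8). The second inequality follows in the same way from $[\rho+6\sqrt\rho,\rho+8\sqrt\rho]$.

**Step 3: A function of modulus one on the real axis.** By (7)–(9), $\arg F$ lies within a negligible distance of $[0,\pi]$ on $Q_4$. The number $e^{-i\beta(z)}$ has modulus in $[1,2]$ and argument in $[-\pi+1/L,-1/L]$. Hence $|F-e^{-i\beta}|\ge c/L$, and
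$$B=\frac{F-e^{i\beta}}{F-e^{-i\beta}}$$
is holomorphic near $Q_4$, with $|B|\le CL$ on $Q_4$. On the real axis $|B|=1$, and
$$B=1\iff F=\infty,\qquad B=e^{2i\beta}\iff F=0.\tag{10}$$

Consider the subharmonic function $\log|B|+\omega y$ on $Q_4\cap\{y\le y_0\}$. It is zero on the bottom and at most $2A$ on the vertical sides. By (8), it is at most $C\Lambda$ on the top. By (7), it is at most $C\Lambda y/y_0$ on $Q_3\cap\{y\le y_0\}$. On that set,
$$|B(z)|\le e^{-\omega'y},\qquad\omega'=(1-C\Lambda^{-3})\,\omega.\tag{11}$$

**Step 4: Zeros of $B$ near the real axis.** Let $I=[\rho-\sqrt\rho,\rho+\sqrt\rho]$ and $\ell=\Lambda^2/\omega$. Suppose $B$ has no zero in some upper half-disc of radius $\ell$ centered in $I$. Then
$$\phi_1=\frac{\log B}{2\pi i},\qquad\phi_2=\phi_1-\frac\beta\pi$$
extend to the full disc by reflection. By (10) and (11), they satisfy all three conditions of Lemma 4, which is impossible. So every such half-disc contains a zero of $B$.

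**Step 5: Counting switches.** By (11), the superharmonic function $U=-\log|B|-\omega'y$ is nonnegative on $Q_3\cap\{y\le y_0\}$. It vanishes on the real axis, where
$$(\arg B)'-\omega'=U_y\ge0.$$
Let $x_*+iy_*$ be a zero found in Step 4. On the upper half-disc with center $x_*$ and radius $2y_*$, the function $U$ dominates the Green function with pole at that zero. By scale invariance, the integral of $U_y$ over the diameter is at least an absolute positive constant.

Every subinterval of $I$ of length $6\ell$ contains such a diameter. The total increase $\mathcal W$ of $\arg B$ along $I$ therefore satisfies
$$\mathcal W\ge2\sqrt\rho\,\omega'+c\sqrt\rho/\ell\ge2\omega\sqrt\rho\,(1+c\Lambda^{-2}).$$
By (10), $F$ has at least $\mathcal W/(2\pi)-1$ poles in $I$. Since $\beta$ varies by less than $\pi$ there, $F$ also has at least $\mathcal W/(2\pi)-2$ zeros in $I$. So $I$ contains at least $\mathcal W/\pi-3$ switches. Finally, $\omega\sqrt\rho\,\Lambda^{-2}\ge\Lambda^4$, so the constant $3$ is absorbed by decreasing $c$. ∎
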